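\documentclass[11pt,reqno]{amsart}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\upshape(\roman{enumi})}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\def\rmd{\mathrm d}
\def\bbR{\mathbb R}
\def\bbC{\mathbb C}
\def\bbH{\mathbb H}

\begin{document}
\title{Optimal Radial Density for Gabor Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how few samples suffice for Gabor phase retrieval on
$L^2(\mathbb R^d)$ with the Gaussian window, when samples are counted
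in balls about the origin and are not required to be separated.
A strictly increasing positive sequence $r_n\to\infty$ is the sequence
of radii of some phase-retrieval set if and only if the translates of
$e^{-\pi x^2}$ by $\sqrt2\,r_n$ are complete in $L^2(\mathbb R)$.
The criterion is independent of $d$, and it is unchanged if one asks to
recover every bounded operator from its sampled Berezin symbol.
We also locate the threshold to second order: there is a phase-retrieval
set with at most $r^2(1+c/\log^2r)$ points in the ball of radius $r$,
for all large $r$, if and only if $c>\pi^2/32$.
The main tool is a rearrangement theorem which moves the zeros of a Fock
function from a ray to arbitrary points of $\mathbb C^d$ with the same
moduli. For separated sets we prove that the optimal order of growth is
still $r^2$ in every dimension, without determining the constant.
\end{abstract}

\maketitle

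\section{Introduction and main results}

This paper concerns the least number of spectrogram samples that
determine every square-integrable signal. We count the samples in balls
centered at the origin and otherwise allow them to be placed freely.
Our main result describes exactly which sequences of radii can occur.
The answer is the same in all dimensions, and the critical number of
samples in the ball of radius $r$ is
\[
 r^2+\frac{\pi^2}{32}\,\frac{r^2}{\log^2r}.
\]

For $\lambda=(t,\omega)\in\bbR^{2d}$, let
\[
 \varphi_\lambda(x)=2^{d/4}e^{2\pi i\omega\cdot x}e^{-\pi|x-t|^2},
 \qquad x\in\bbR^d.
\]
The Gabor transform of $f\in L^2(\bbR^d)$ is
$V_\varphi f(\lambda)=\langle f,\varphi_\lambda\rangle$.
A set $\Lambda\subset\bbR^{2d}$ \emph{does Gabor phase retrieval} if any
$f,g\in L^2(\bbR^d)$ with $|V_\varphi f|=|V_\varphi g|$ on $\Lambda$
agree up to a unimodular constant. We say that $\Lambda$
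\emph{determines operators} if $T=0$ is the only bounded operator on
$L^2(\bbR^d)$ whose Berezin symbol
$\langle T\varphi_\lambda,\varphi_\lambda\rangle$ vanishes on $\Lambda$.
The second property implies the first. The counting function of
$\Lambda$ is
\[
 n_\Lambda(r)=\#\{\lambda\in\Lambda:\ |\lambda|\le r\}.
\]

For $d=1$, no lattice does Gabor phase retrieval \cite{AW}.
Fine square-root lattices do \cite{GL}, with $n_\Lambda(r)$ of order
$r^4$, and so do certain sets of finite density \cite{GLR}.
De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} found separated
phase-retrieval sets for every $d$, which gives
$n_\Lambda(r)=O(r^{2d})$.

The starting point of our work is the paper of Chen, Lu and Sun
\cite{CLS}, where sampling sets are measured by the growth of
$n_\Lambda$. For $d=1$ they proved that phase retrieval requires
\[
 \limsup_{r\to\infty}\frac{\log n_\Lambda(r)}{\log r}\ge2 .
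\]
They also showed that, for $a<1$, it suffices to sample at the points
$\pm a\sqrt n$ on two lines whose angle is an irrational multiple of
$\pi$; see \cite[Theorem~3.1 and Lemma~3.11]{CLS}. Such a set has
$n_\Lambda(r)\sim4r^2/a^2$, and their proof uses only half of it.
These results settle the exponent in dimension one. They leave open the
constant, as well as the exponent in higher dimensions.

Our first theorem reduces the whole question to a linear problem on the
real line.

\begin{theorem}\label{thm:radii}
Let $d\ge1$, and let $0<r_1<r_2<\cdots$ tend to infinity.
The following are equivalent:
\begin{enumerate}
\item some sequence $\{\lambda_n\}\subset\bbR^{2d}$ with
$|\lambda_n|\ge r_n$ for all large $n$ does Gabor phase retrieval;
\item some sequence $\{\lambda_n\}\subset\bbR^{2d}$ with
$|\lambda_n|=r_n$ for all $n$ determines operators;
\item the functions $e^{-\pi(x-\sqrt2\,r_n)^2}$, $n\ge1$, are complete
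in $L^2(\bbR)$.
\end{enumerate}
\end{theorem}

No regularity of the radii is assumed. The main implication is
(i)$\Rightarrow$(iii): when (iii) fails, every choice of directions
fails. The second theorem finds the transition explicitly. For $c>0$,
put
\[
 N_c(r)=r^2\Big(1+\frac{c}{\log^2r}\Big),\qquad r>1.
\]

\begin{theorem}\label{thm:threshold}
Let $d\ge1$.
\begin{enumerate}
\item If $\Lambda\subset\bbR^{2d}$ satisfies
$n_\Lambda(r)\le N_{\pi^2/32}(r)$ for all large $r$, then $\Lambda$ does
not do Gabor phase retrieval.
\item Let $c>\pi^2/32$, and let $\nu_2,\dots,\nu_{2d}\in(0,1)$ be such
that $1,\nu_2,\dots,\nu_{2d}$ are linearly independent over $\mathbb Q$.
For large $n$, let $t_n$ be the largest solution of $N_c(t)=n$.
Then, for every sufficiently large $n_0$, the set
\[
 \Lambda=\{(t_n,t_n^{\nu_2},\dots,t_n^{\nu_{2d}}):\ n\ge n_0\}
\]
determines operators, and $n_\Lambda(r)\le N_c(r)$ for all large $r$.
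\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:density}
Let $d\ge1$.
\begin{enumerate}
\item The minimum of $\limsup_{r\to\infty}n_\Lambda(r)/r^2$ over all
sets $\Lambda\subset\bbR^{2d}$ that do Gabor phase retrieval equals $1$.
\item For $a,\nu>0$, there is a phase-retrieval sequence with
$|\lambda_n|=an^\nu$ if and only if $\nu<1/2$, or $\nu=1/2$ and $a<1$.
\end{enumerate}
\end{corollary}

The same method applies when the phases are known.

\begin{theorem}\label{thm:linear}
Let $d$ and $\{r_n\}$ be as in Theorem~\ref{thm:radii}.
The following are equivalent:
\begin{enumerate}
\item $\{\varphi_{\lambda_n}\}$ is complete in $L^2(\bbR^d)$ for some
sequence with $|\lambda_n|\ge r_n$ for all large $n$;
\item the same holds for some sequence with $|\lambda_n|=r_n$ for all
$n$;
\item the functions $e^{-\pi(x-r_n)^2}$, $n\ge1$, are complete in
$L^2(\bbR)$.
\end{enumerate}
\end{theorem}

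Thus the loss of phase is paid for exactly by dividing the radii by
$\sqrt2$, and passing from signals to operators costs nothing more.
This differs from the situation in $\bbC^N$, where the three problems
need $N$, $4N-o(N)$ and $N^2$ measurements, respectively \cite{HMW}.

The optimal sets constructed here are not separated. Our last result
shows that separation does not change the exponent. It uses the planar
case of \cite{DGLT}.

\begin{theorem}\label{thm:separated}
There are absolute constants $\delta,C>0$ with the following property.
For every $d\ge1$, some $\delta$-separated set
$\Lambda\subset\bbR^{2d}$ does Gabor phase retrieval and has at most
$Cr^2$ points in every ball of radius $r\ge1$. In particular, its upper
Beurling density is zero if $d\ge2$.
\end{theorem}

We do not determine the best constant for separated sets, and we make no
assertion about stability. For the Beurling density of multi-window
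phase retrieval, see \cite{SZ}.

The linear problems above have a long history. Completeness of Gaussian
translates was studied by Zalik \cite{Zalik} and, at the quadratic scale,
by Ascensi \cite{Ascensi}. Khabibullin \cite{Kh} obtained sharp bounds
for the type of an entire function vanishing on a planar sequence of
given upper density. Uniqueness sets with an angular density are treated
in \cite{ALS,Kononova}, and densities of complete and minimal Gaussian
Gabor systems in \cite{BBK}. Hou and Yang \cite{HY} give a criterion, in
terms of Jensen measures and entropy, for a given planar sequence to be
a Fock uniqueness set. The leading constant for the planar linear
problem belongs to this classical theory, and we do not claim it.
Theorems~\ref{thm:radii} and~\ref{thm:linear} require a comparison with
the ray that loses nothing in the weight, holds for arbitrary radii, and
works in $\bbC^d$.

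That comparison is proved in Section~\ref{sec:radii}. We take the
largest subharmonic minorant of a Gaussian weight with logarithmic poles
at finitely many points of a ray. Lemma~\ref{lem:split} splits it into
subharmonic pieces, one for each pole, all of which attain their circular
maxima on the opposite ray. The pieces can therefore be turned
independently, in any direction of $\bbC^d$, without exceeding the
weight. This is in the spirit of circular symmetrization
\cite{Baernstein}. The Ohsawa--Takegoshi theorem then produces Fock
functions vanishing on the even-numbered and on the odd-numbered samples,
and this rules out phase retrieval.

In Section~\ref{sec:threshold} we prove Theorem~\ref{thm:threshold}.
Nonuniqueness comes from elementary factors with a slowly varying
exponent. Uniqueness comes from a version of Carleman's formula with a
logarithmic weight. Section~\ref{sec:separated} deals with separated
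sets.

\section{Preliminaries}\label{sec:prelim}

We write $z\cdot w=\sum_jz_jw_j$, $\Delta=\partial_x^2+\partial_y^2$,
and $\rmd A$ for Lebesgue measure. Subharmonic functions are not
identically $-\infty$, and their Laplacians are taken in the sense of
distributions.

\subsection{The Bargmann transform and Berezin symbols}

Let $F^2(\bbC^d)$ be the Hilbert space of entire functions that are
square integrable with respect to $e^{-\pi|z|^2}\rmd A$. Its reproducing
kernel is $E_z(\zeta)=e^{\pi\zeta\cdot\bar z}$, so
\begin{equation}\label{eq:fock}
 |F(z)|\le\|F\|\,e^{\pi|z|^2/2}.
\end{equation}
The Bargmann transform $B:L^2(\bbR^d)\to F^2(\bbC^d)$ is unitary. It
maps $\varphi_{(t,\omega)}$ to a unimodular multiple of
$e^{-\pi|z|^2/2}E_z$, where $z=t-i\omega$; see \cite[Chapter~3]{Gr}.
Hence
\begin{equation}\label{eq:bargmann}
 |V_\varphi f(t,\omega)|=e^{-\pi|z|^2/2}|Bf(z)|.
\end{equation}

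The next two lemmas are well known. For the first, compare
\cite[Chapter~1]{Folland}. The second is the necessity of the complement
property \cite{BCE}.

\begin{lemma}\label{lem:berezin}
For every bounded operator $T$ on $L^2(\bbR^d)$ there is an entire
function $\Phi_T$ on $\bbC^{2d}$ such that
\[
 |\Phi_T(\xi)|\le\|T\|e^{\pi|\xi|^2}\quad(\xi\in\bbC^{2d}),\qquad
 \Phi_T(\lambda)=e^{\pi|\lambda|^2}
 \langle T\varphi_\lambda,\varphi_\lambda\rangle
 \quad(\lambda\in\bbR^{2d}).
\]
If $\Phi_T\equiv0$, then $T=0$. Moreover, a set that determines operators
does Gabor phase retrieval.
\end{lemma}

\begin{proof}
The function $k(z,w)=\langle BTB^{-1}E_{\bar w},E_z\rangle$ is entire and
bounded by $\|T\|e^{\pi(|z|^2+|w|^2)/2}$. Put
$\Phi_T(t,\omega)=k(t-i\omega,t+i\omega)$ for $t,\omega\in\bbC^d$.
The parallelogram law gives the stated bound. If $\Phi_T\equiv0$, then
$k\equiv0$, and $T=0$ since the kernels span a dense subspace.
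For the last assertion, take
$T=\langle\cdot,f\rangle f-\langle\cdot,g\rangle g$. Its symbol is
$|V_\varphi f|^2-|V_\varphi g|^2$, and $T=0$ only if $f$ and $g$ agree up
to a unimodular constant.
\end{proof}

\begin{lemma}\label{lem:complement}
Suppose that $\Lambda=\Lambda_1\cup\Lambda_2$ and that
$V_\varphi f_j=0$ on $\Lambda_j$ for some nonzero
$f_j\in L^2(\bbR^d)$, $j=1,2$. Then $\Lambda$ does not do Gabor phase
retrieval.
\end{lemma}

\begin{proof}
If $f_1,f_2$ are linearly independent, compare $f_1+f_2$ with $f_1-f_2$.
Otherwise compare $f_1$ with $0$.
\end{proof}

\subsection{Zeros on a ray}

From now on, $R=\{r_n\}_{n\ge1}$ denotes a strictly increasing sequence
of positive numbers tending to infinity. For $\sigma>0$, we call $R$
\emph{$\sigma$-thin} if there is an entire function $\Phi\not\equiv0$
with $|\Phi(z)|\le Ce^{\sigma|z|^2}$ that vanishes at all but finitely
many $r_n$.

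\begin{lemma}\label{lem:thin}
Let $R$ be $\sigma$-thin, and let $R'\subset(0,\infty)$ be finite. Then
there is an entire function $\Psi$ that vanishes on $R\cup R'$ and
satisfies
\[
 \Psi(0)=1,\qquad |\Psi(z)|\le C(1+|z|)^{-2}e^{\sigma|z|^2}.
\]
\end{lemma}

\begin{proof}
We first show that $\Phi$ in the definition can be chosen with
infinitely many zeros outside $[0,\infty)$. If $\sum r_n^{-2}<\infty$,
take $\Phi(z)=\prod_{n>M}(1-z^4/r_n^4)$. Since $\log(1+x^2)\le2x$ for
$x\ge0$, it has the required growth when $M$ is large.
If $\sum r_n^{-2}=\infty$, any admissible $\Phi$ has order two and finite
type. By Lindel\"of's theorem \cite[Theorem~2.10.1]{Boas}, the sums
$\sum_{0<|a|\le r}a^{-2}$ over its zeros are bounded in $r$. The positive
zeros give a divergent contribution, so there are infinitely many others.

Now divide out the zero of $\Phi$ at the origin, if there is one, and
multiply by linear factors that supply the missing points of $R\cup R'$.
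Divide by sufficiently many linear factors belonging to zeros outside
$[0,\infty)$, and normalize.
\end{proof}

By Lemma~\ref{lem:thin} and \eqref{eq:fock}, $R$ is $(\pi/2)$-thin
exactly when a nonzero function in $F^2(\bbC)$ vanishes on $R$. Using
\eqref{eq:bargmann} and a dilation, we obtain, for $k=1,2$,
\begin{equation}\label{eq:translates}
 R\text{ is }\tfrac{k\pi}2\text{-thin}
 \quad\Longleftrightarrow\quad
 \{e^{-\pi(x-\sqrt k\,r_n)^2}\}_{n\ge1}
 \text{ is incomplete in }L^2(\bbR).
\end{equation}

\subsection{Partial balayage}

We use the following standard solution of an obstacle problem.

\begin{proposition}[\cite{GS,Sakai}]\label{prop:balayage}
Let $\sigma>0$, and let $a_1,\dots,a_N\in\bbC$ be distinct. Among the
subharmonic functions $u$ on $\bbC$ with
\[
 u(z)\le\sigma|z|^2,\qquad \Delta u\ge2\pi\sum_{n=1}^N\delta_{a_n},
\]
there is a largest one. For this function,
$\Omega=\{z:u(z)<\sigma|z|^2\}$ is a bounded open set containing the
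points $a_n$, and
\[
 \Delta u=2\pi\sum_{n=1}^N\delta_{a_n}
          +4\sigma\mathbf 1_{\bbC\setminus\Omega}.
\]
\end{proposition}

In the terminology of \cite{GS}, $\mathbf 1_\Omega\,\rmd A$ is the
partial balayage of $\frac{\pi}{2\sigma}\sum_n\delta_{a_n}$ to Lebesgue
measure. The function $u-\sum_n\log|z-a_n|$ has bounded Laplacian, so it
is of class $C^1$.

\subsection{The Ohsawa--Takegoshi theorem}

Applying the extension theorem of \cite{OT} successively along
$\{0\}\subset\bbC\subset\dots\subset\bbC^d$ gives the following
statement.

\begin{proposition}[\cite{OT}]\label{prop:OT}
Let $\psi$ be plurisubharmonic on $\bbC^d$ with $\psi(0)=0$. Then there
is an entire function $F$ with $F(0)=1$ and
\[
 \int_{\bbC^d}|F|^2e^{-\psi}(1+|z|^2)^{-2d}\,\rmd A\le C_d,
\]
where $C_d$ depends only on $d$.
\end{proposition}

Suppose that $\ell$ is a linear form, $\ell(a)=1$, and
$\psi\le2\log|1-\ell|+C$ near $a$. Then $e^{-\psi}$ is not integrable
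near $a$, and so $F(a)=0$.

\section{Sampling sets with prescribed radii}\label{sec:radii}

This section contains the proofs of Theorems~\ref{thm:radii}
and~\ref{thm:linear}. The following lemma is the key step.

\begin{lemma}\label{lem:split}
Let $a_1,\dots,a_N$ be distinct positive numbers, and let $u$ be the
function in Proposition~\ref{prop:balayage}. Then there are continuous
subharmonic functions $v_n$ on $\bbC$ with $v_n(0)=0$ such that the
functions
\[
 u_n(z)=\log|1-z/a_n|+v_n(z)
\]
satisfy
\begin{equation}\label{eq:split}
 \sum_{n=1}^N\max_{|z|\le r}u_n(z)\le\sigma r^2-u(0),\qquad r\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bbH$ be the open upper half-plane, and put
\[
 D=\Omega\cap\bbH,\qquad
 \rho=4\sigma\mathbf 1_{\bbC\setminus\Omega},\qquad
 \partial_\theta=x\partial_y-y\partial_x .
\]
The operator $\partial_\theta$ commutes with $\Delta$. By maximality,
$u(\bar z)=u(z)$.

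\textit{Step 1.} We describe the shape of $D$. Set
\[
 P=\partial_\theta u,\qquad
 K_n=\partial_\theta\log|z-a_n|=\frac{a_ny}{|z-a_n|^2},\qquad
 H=\sum_nK_n-P .
\]
The function $u-\sum_n\log|z-a_n|$ is $C^1$ and even in $y$. Hence $H$
extends continuously to $\bbC$ and vanishes on $\bbR$. At a point outside
$\Omega$, the nonnegative function $\sigma|z|^2-u$ vanishes together with
its gradient, so $P=0$ there. Thus $P$ is harmonic in $D$ and tends to
zero at each point of $\partial D$ other than the $a_n$. At $a_n$ its
lower limit is nonnegative, because $P\ge-H$ in $\bbH$. The minimum
principle gives $P\ge0$ in $\bbH$.

It follows that $u(re^{i\theta})$ is nondecreasing for $0<\theta<\pi$.
Hence
\begin{equation}\label{eq:shape}
 D=\{re^{i\theta}:\ r>0,\ 0<\theta<\alpha(r)\}
\end{equation}
for a lower semicontinuous function $\alpha:(0,\infty)\to[0,\pi]$, which
vanishes for large $r$. Every point of $\partial D$ lies on $\bbR$ or on
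a nondegenerate circular arc in $\bbC\setminus D$. Therefore $D$ is
regular for the Dirichlet problem \cite[Chapter~6]{AG}.

\textit{Step 2.} We split $P$. Let $H_n=0$ on $\bbR$ and $H_n=K_n$ on
$\bbH\setminus D$. This function is continuous on
$\overline{\bbH}\setminus D$, since $a_n$ is an interior point of
$\Omega$. Extend it harmonically into $D$. Then $H_n$ is continuous on
$\overline{\bbH}$ and tends to zero at infinity. The maximum principle
gives $\sum_nH_n=H$ on $\overline{\bbH}$.

Put $P_n=K_n-H_n$ in $\bbH$. As in Step~1, $P_n\ge0$. It is continuous,
harmonic in $D$, and zero on $\bbH\setminus D$, so it is subharmonic in
$\bbH$. Since $\sum_nP_n=P$, the nonnegative measures $\mu_n=\Delta P_n$
satisfy
\[
 \sum_n\mu_n=\mu:=\Delta P=\partial_\theta\rho\qquad\text{in }\bbH .
\]

\textit{Step 3.} We split $\rho$. Let $h$ be a bounded Borel function on
$(0,\infty)$, and let $\phi\in C_c^\infty(\bbH)$. By \eqref{eq:shape},
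\begin{equation}\label{eq:graph}
 -\int_{\bbH}h(|z|)\rho\,\partial_\theta\phi\,\rmd A
 =4\sigma\int_0^\infty h(r)\,\phi(re^{i\alpha(r)})\,r\,\rmd r .
\end{equation}
The case $h=1$ shows that $\mu$ is carried by the set
$\{re^{i\alpha(r)}:0<\alpha(r)<\pi\}$. This set is bounded and meets each
circle about the origin at most once. By the Radon--Nikodym theorem,
there are therefore Borel functions $h_n\ge0$ with bounded support such
that
\[
 \mu_n=h_n(|z|)\,\mu,\qquad \sum_nh_n\le1 .
\]
Put $\rho_n=h_n(|z|)\rho$. Formula \eqref{eq:graph} gives
$\partial_\theta\rho_n=\mu_n$ in $\bbH$.

\textit{Step 4.} Define
\[
 v_n(z)=\frac1{2\pi}\int_{\bbC}\log\Big|1-\frac z\zeta\Big|\,
        \rho_n(\zeta)\,\rmd A(\zeta).
\]
The density $\rho_n$ is nonnegative, bounded, compactly supported and
even in $y$. Hence $v_n$ is subharmonic and $C^1$, with $v_n(0)=0$, and
$\partial_\theta v_n$ vanishes on $\bbR$ and at infinity. In $\bbH$ we
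have
\[
 \Delta(\partial_\theta v_n)=\mu_n=-\Delta H_n .
\]
So $\partial_\theta v_n+H_n$ is harmonic in $\bbH$, continuous on
$\overline{\bbH}$, and zero on $\bbR$ and at infinity. It vanishes
identically. Consequently $\partial_\theta u_n=P_n\ge0$ in $\bbH$.
Since $u_n$ is subharmonic and even in $y$,
\[
 \max_{|z|\le r}u_n(z)=u_n(-r).
\]

Finally, $u-\sum_nu_n$ extends to a $C^1$ function on $\bbC$. It is
radial because $\sum_nP_n=P$, and its Laplacian is
$\rho-\sum_n\rho_n\ge0$. It is therefore bounded below by its value
$u(0)$ at the origin. Thus
\[
 \sum_nu_n(-r)\le u(-r)-u(0)\le\sigma r^2-u(0). \qedhere
\]
\end{proof}

We now move the zeros off the ray. The same construction divides them
into $k$ classes, each of which uses one $k$th of the weight.

\begin{lemma}\label{lem:move}
Let $k\ge1$ be an integer, and let $R$ be $(k\pi/2)$-thin. Suppose that
$z_n\in\bbC^d$, $n\ge1$, and that $|z_n|\ge r_n$ for all large $n$. Then,
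for every integer $j$, some nonzero function in $F^2(\bbC^d)$ vanishes at
all $z_n$ with $n\equiv j\pmod k$.
\end{lemma}

\begin{proof}
Choose $n_0$ with $|z_n|\ge r_n$ for $n>n_0$, and set
\[
 \sigma=k\pi/2,\qquad L=2d+n_0,\qquad M=k(L+1).
\]
Adjoin to $R$ any $M$ numbers $0<r_{1-M}<\dots<r_0<r_1$.
Lemma~\ref{lem:thin} gives an entire function $\Psi$ and a constant
$A_0$ such that $\Psi(0)=1$, $\log|\Psi(z)|\le A_0+\sigma|z|^2$, and
$\Psi(r_i)=0$ for all $i\ge1-M$.

Fix $N>n_0$, and let $u$ be the function of
Proposition~\ref{prop:balayage} for the points $r_{1-M},\dots,r_N$.
By maximality, $u\ge\log|\Psi|-A_0$, so $-u(0)\le A_0$. Take the
functions $u_i$ from Lemma~\ref{lem:split}, and write
$m_i(r)=\max_{|z|\le r}u_i(z)$. Then
\begin{equation}\label{eq:m}
 \sum_{i=1-M}^Nm_i(r)\le A_0+\sigma r^2,\qquad
 m_i(r)\ge\log^+(r/r_i).
\end{equation}
The second inequality follows by averaging $u_i$ over the circle $|z|=r$.

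Let $J=\{n:\ n_0<n\le N,\ n\equiv j\pmod k\}$, and define
\[
 \ell_n(z)=\frac{z\cdot\bar z_n}{|z_n|^2},\qquad
 \psi(z)=\frac2k\sum_{n\in J}\ \sum_{i=n-k+1}^{n}
          u_i\big(r_i\ell_n(z)\big),\qquad z\in\bbC^d.
\]
The function $\psi$ is plurisubharmonic, and $\psi(0)=0$. For $n\in J$,
each of the $k$ inner terms contains the summand $\log|1-\ell_n|$. Hence
$\psi\le2\log|1-\ell_n|+C$ near $z_n$.

In every term we have $|r_i\ell_n(z)|\le|z|$. No index $i$ is used twice,
and the $kL$ indices $1-M\le i\le-k$ are not used at all. Thus
\eqref{eq:m} gives
\[
 \psi(z)\le\frac{2A_0}k+\pi|z|^2-2L\log^+\frac{|z|}{r_1}.
\]
Proposition~\ref{prop:OT} now provides an entire function $F_N$ with
$F_N(0)=1$, $F_N(z_n)=0$ for $n\in J$, and
\[
 \int_{\bbC^d}|F_N|^2(1+|z|^2)^{n_0}e^{-\pi|z|^2}\,\rmd A\le C',
\]
where $C'$ is independent of $N$. A subsequence of $\{F_N\}$ converges
locally uniformly to a function $F$ with $F(0)=1$. It vanishes at the
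required points with $n>n_0$, and it satisfies the same estimate by
Fatou's lemma. Multiply $F$ by a polynomial of degree $n_0$ that vanishes
at $z_1,\dots,z_{n_0}$.
\end{proof}

In the opposite direction, we place long blocks of consecutive radii on
different rays.

\begin{lemma}\label{lem:blocks}
Suppose that $R$ is not $\sigma$-thin, and let $m\ge1$. Then there are
points $\lambda_n\in\bbR^m$ with $|\lambda_n|=r_n$ such that every entire
function $\Phi$ on $\bbC^m$ which satisfies
$|\Phi(\xi)|\le Ce^{\sigma|\xi|^2}$ and vanishes at all $\lambda_n$ is
identically zero.
\end{lemma}

\begin{proof}
Given integers $M\ge0$ and $l\ge1$, there is $M'>M$ with the following
property: if $\phi$ is entire on $\bbC$, $|\phi(z)|\le e^{\sigma|z|^2}$,
and $\phi(r_n)=0$ for $M<n\le M'$, then $|\phi|\le1/l$ on the closed unit
disk. Indeed, otherwise Montel's theorem would give a nonzero function
with the same bound that vanishes at $r_n$ for all $n>M$.

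Put $M_0=0$, and let $M_l$ be the number $M'$ belonging to $M_{l-1}$ and
$l$. Choose unit vectors $e_l\in\bbR^m$ so that each member of a
countable dense subset of the sphere occurs infinitely often. Set
$\lambda_n=r_ne_l$ for $M_{l-1}<n\le M_l$.

Let $\Phi$ be as in the statement, normalized so that $C=1$. If $e=e_l$
for infinitely many $l$, then $z\mapsto\Phi(ze)$ vanishes on the unit
disk, and hence on $\bbC$. Thus $\Phi$ vanishes on a dense subset of
$\bbR^m$, and so on $\bbC^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radii}]
Lemma~\ref{lem:berezin} gives (ii)$\Rightarrow$(i). By
\eqref{eq:translates}, condition (iii) says that $R$ is not $\pi$-thin.
If it holds, apply Lemma~\ref{lem:blocks} with $\sigma=\pi$ and $m=2d$
to the functions $\Phi_T$. This gives (ii).

Suppose that $R$ is $\pi$-thin, and let $\lambda_n=(t_n,\omega_n)$
satisfy $|\lambda_n|\ge r_n$ for large $n$. Apply Lemma~\ref{lem:move}
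with $k=2$ and $z_n=t_n-i\omega_n$. By \eqref{eq:bargmann}, there are
nonzero $f_1,f_2\in L^2(\bbR^d)$ whose Gabor transforms vanish at the
$\lambda_n$ with odd and with even $n$, respectively.
Lemma~\ref{lem:complement} shows that (i) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Clearly (ii) implies (i). Condition (iii) says that $R$ is not
$(\pi/2)$-thin. If it holds, Lemma~\ref{lem:blocks} with $\sigma=\pi/2$
and $m=d$, together with \eqref{eq:fock}, gives a uniqueness set for
$F^2(\bbC^d)$ with radii $r_n$. By \eqref{eq:bargmann}, this is (ii).
If (iii) fails, Lemma~\ref{lem:move} with $k=1$ shows that (i) fails.
\end{proof}

\begin{remark}
For phase retrieval with $d=1$, it is enough to let $e_l$ alternate
between two directions whose angle is an irrational multiple of $\pi$.
The proof of Lemma~\ref{lem:blocks} then gives equality of the Gabor
magnitudes on two complete lines, and Jaming's theorem
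\cite[Theorem~3.3]{Jaming} applies. Hence, in the two-line sets of
\cite{CLS} with $a<1$, it suffices to keep one suitably chosen point of
the four at each distance from the intersection.
\end{remark}

\section{The critical counting function}\label{sec:threshold}

Here we prove Theorem~\ref{thm:threshold} and
Corollary~\ref{cor:density}. It is convenient to work with squared radii.
Given $c>0$, put
\[
 M(x)=N_c(\sqrt x)=x\Big(1+\frac{4c}{\log^2x}\Big),\qquad
 M'(x)=1+\frac{4c}{\log^2x}-\frac{8c}{\log^3x}.
\]
Let $x_n$ be the largest solution of $M(x)=n$ for $n\ge n_0$. We take
$n_0$ so large that $x_{n_0}>e$ and $1\le M'\le2$ on $[x_{n_0},\infty)$.
The integral of $M'$ over $[x_n,x_{n+1}]$ equals one. Hence every
integrable $C^1$ function $\phi\ge0$ satisfies
\begin{equation}\label{eq:sum}
 \Big|\sum_{n\ge n_0}\phi(x_n)-\int_{x_{n_0}}^\infty\phi\,M'\,\rmd x\Big|
 \le\int_{x_{n_0}}^\infty|\phi'|\,\rmd x .
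\end{equation}

\subsection{Nonuniqueness at the critical constant}

\begin{lemma}\label{lem:critical}
If $c=\pi^2/32$, then the sequence $\{\sqrt{x_n}\}$ is $\pi$-thin.
\end{lemma}

\begin{proof}
\textit{Step 1.} For $3\le p\le4$, define
\[
 e_p(\zeta)=
 \begin{cases}
  \log|1-\zeta^p|,&|\arg\zeta|\le\pi/p,\\
  \log(1+|\zeta|^p),&\text{otherwise}.
 \end{cases}
\]
On the rays $\arg\zeta=\pm\pi/p$, the two expressions agree and both have
zero angular derivative. So $e_p$ is $C^1$ on $\bbC\setminus\{1\}$. Each
expression is subharmonic in its sector, and hence $e_p$ is subharmonic
on $\bbC$. We have $e_p(\zeta)\le\log(1+|\zeta|^p)$ everywhere, and
$|e_p(\zeta)|\le2|\zeta|^3$ for $|\zeta|\le1/2$.

Put
\[
 h(s)=\frac1s+\frac1{s\log s},\qquad q(s)=2-2h(s).
\]
After increasing $n_0$, we may assume that $3/2\le q\le2$ and $|q'|\le1$
on $[s_0,\infty)$, where $s_0=\log x_{n_0}$. Let $q_n=q(\log x_n)$ and
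\[
 v(z)=\sum_{n\ge n_0}e_{2q_n}\big(z/\sqrt{x_n}\big).
\]
Since $x_n\sim n$, the series defines a subharmonic function. It
satisfies $v(0)=0$, it has a logarithmic pole at each $\sqrt{x_n}$, and
\[
 v(z)\le S(|z|^2),\qquad
 S(x):=\sum_{n\ge n_0}\log\big(1+(x/x_n)^{q_n}\big).
\]
We shall prove that
\begin{equation}\label{eq:S}
 S(x)\le\pi x-\sqrt x\qquad\text{for all large }x.
\end{equation}
Granting this, apply Proposition~\ref{prop:OT} with $d=1$ and $\psi=2v$.
We obtain a nonzero entire function $\Phi$ that vanishes at every
$\sqrt{x_n}$ and satisfies $\int|\Phi|^2e^{-2\pi|z|^2}\rmd A<\infty$.
By \eqref{eq:fock} and a dilation, $|\Phi(z)|\le Ce^{\pi|z|^2}$, as
required.

\textit{Step 2.} Let $\tau=\log x$ be large, and put
\[
 g(s,q)=\log(1+e^{-qs}),\qquad G(s)=g\big(s,q(\tau+s)\big),
 \quad s\ge s_0-\tau .
\]
Then $S(x)=\sum_nG(\log x_n-\tau)$. We have
$|G'(s)|\le(2+|s|)\min\{1,e^{-s}\}$, so the total variation of $G$ is
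$O(\tau^2)$. By \eqref{eq:sum},
\begin{equation}\label{eq:Sintegral}
 S(x)=x\int_{s_0-\tau}^\infty e^sG(s)M'(xe^s)\,\rmd s+O(\tau^2).
\end{equation}
Uniformly for $3/2\le q\le2$,
\begin{equation}\label{eq:g}
 e^s|\partial_q^jg(s,q)|\le C(1+s^2)e^{-|s|/2},\qquad j=0,1,2.
\end{equation}
Thus the range $|s|>\tau/2$ contributes $O(\tau^{-3})$ to the integral in
\eqref{eq:Sintegral}, and also to the two integrals in
\eqref{eq:integrals} below. For $|s|\le\tau/2$,
\begin{align*}
 M'(xe^s)&=1+\frac{\pi^2}{8\tau^2}+O\big((1+|s|)\tau^{-3}\big),\\
 q(\tau+s)-q(\tau)&=q'(\tau)s+O(s^2\tau^{-3})=O(|s|\tau^{-2}).
\end{align*}
Since $q(\tau)=2+O(\tau^{-1})$, Taylor's formula and \eqref{eq:g} give,
in the same range,
\[
 e^sG(s)=e^sg(s,q(\tau))+q'(\tau)\,se^s\partial_qg(s,2)
         +O\big((1+s^4)e^{-|s|/2}\tau^{-3}\big).
\]
We use the classical integrals
\begin{equation}\label{eq:integrals}
 \begin{aligned}
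 \int_{\bbR}e^sg(s,q)\,\rmd s
 &=\int_0^\infty\log(1+t^{-q})\,\rmd t=\frac{\pi}{\sin(\pi/q)},\\
 \int_{\bbR}se^s\partial_qg(s,2)\,\rmd s
 &=-\int_{\bbR}\frac{s^2\,\rmd s}{2\cosh s}=-\frac{\pi^3}8 .
 \end{aligned}
\end{equation}
Now $1/\sin(\pi/q(\tau))=1+\frac{\pi^2}8h(\tau)^2+O(\tau^{-3})$ and
$q'=-2h'$. Therefore
\begin{equation}\label{eq:riccati}
 \frac{S(x)}{\pi x}
 =1+\frac{\pi^2}8\Big(\frac1{\tau^2}+h(\tau)^2+2h'(\tau)\Big)
  +O(\tau^{-3}).
\end{equation}
For our choice of $h$, the expression in parentheses equals
$-(\tau\log\tau)^{-2}$. This term dominates the error, and \eqref{eq:S}
follows.
\end{proof}

Formula \eqref{eq:riccati} explains the constant. For general $c$, the
substitution $h=2y'/y$ leads to the inequality
$y''+(8c/\pi^2)\tau^{-2}y\le0$, and $c=\pi^2/32$ corresponds to the
constant $1/4$ in Kneser's oscillation test.

\subsection{Uniqueness above the critical constant}

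The next lemma is proved like Carleman's formula, with the test function
$\operatorname{Re}(\zeta^{-1-\eta}\log\zeta)$ in place of
$\operatorname{Re}\zeta^{-1}$. We work in the variable
$s=\log\zeta=\tau+i\theta$.

\begin{lemma}\label{lem:carleman}
Let $f\not\equiv0$ be holomorphic in the half-plane $\tau>0$, and suppose
that
\[
 \log|f(\tau+i\theta)|\le\pi e^\tau+Ce^{\gamma\tau}
\]
for some $C>0$ and $0<\gamma<1$. If $1<y_1<y_2<\cdots$ tend to infinity
and $f(\log y_n)=0$ for all $n$, then
\[
 \sum_n\frac{\log y_n}{y_n^{1+\eta}}
 \le\frac1{\eta^2}+\frac{\pi^2}8\log\frac1\eta+O(1),
 \qquad\eta\downarrow0 .
\]
\end{lemma}

\begin{proof}
The function $w=\pi e^\tau+Ce^{\gamma\tau}-\log|f|$ is nonnegative and
locally integrable, and its Laplacian is a measure with
\begin{equation}\label{eq:w}
 \Delta w\le(\pi e^\tau+Ce^{\gamma\tau})\,\rmd A
            -2\pi\sum_n\delta_{\log y_n}.
\end{equation}
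Let $\phi$ be Lipschitz and $b$ bounded, both with compact support in the
half-plane. Then
\begin{equation}\label{eq:green}
 \Delta\phi\ge b\quad\Longrightarrow\quad
 \int\phi\,\rmd(\Delta w)\ge\int bw\,\rmd A .
\end{equation}
Indeed, this holds for the nonnegative smooth mollifications of $w$, and
both sides pass to the limit.

\textit{Step 1.} We bound $w$ in the mean. Let
$\kappa(\theta)=\cos(\theta/2)$ for $|\theta|\le\pi$, and
$\kappa(\theta)=0$ otherwise. Then $\kappa''\ge-\kappa/4$. Put
\[
 I(\tau)=\int_{\bbR}w(\tau+i\theta)\kappa(\theta)\,\rmd\theta .
\]
Apply \eqref{eq:w} and \eqref{eq:green} to
$\phi=\chi(\tau)\kappa(\theta)$, where
$0\le\chi\in C_c^\infty(0,\infty)$. This gives $I''-I/4\le C_1e^\tau$ in
the sense of distributions. Hence $J=I-\frac43C_1e^\tau$ satisfies
$J''\le J/4$. Equivalently, $e^{\tau/2}J$ agrees almost everywhere with a
concave function of $e^\tau$. A concave function has an affine majorant,
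so
\begin{equation}\label{eq:I}
 I(\tau)\le C_2e^\tau\qquad\text{for almost every }\tau>0.
\end{equation}

\textit{Step 2.} Let $0<\eta<1$ and $\beta=1+\eta$. The constants below
do not depend on $\eta$. With $T=\beta\tau$ and $a=\beta\theta$, we have
\[
 \operatorname{Re}(se^{-\beta s})
 =\beta^{-1}e^{-\beta\tau}(T\cos a+a\sin a).
\]
For $\tau>3$, this is negative at $a=\pm3\pi/4$. Let $p$ be its positive
part for $|a|\le3\pi/4$, and let $p=0$ for $|a|>3\pi/4$. Then $p$ is
subharmonic and locally Lipschitz for $\tau>3$, and
\begin{equation}\label{eq:p}
 p+|\partial_\tau p|\le C_3\,\tau e^{-\beta\tau}\kappa(\theta).
\end{equation}
We have $p>0$ exactly when $|a|<\pi/2+\varepsilon$, where
$\varepsilon\in(0,\pi/4)$ solves
$T\tan\varepsilon=\pi/2+\varepsilon$. Thus
$\varepsilon=\pi/(2T)+O(T^{-2})$, and
\begin{align}
 \int_{\bbR}p\,\rmd\theta
 &=\frac{2e^{-\beta\tau}}{\beta^2}
   \Big((T+1)\cos\varepsilon
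        +\big(\tfrac\pi2+\varepsilon\big)\sin\varepsilon\Big)\notag\\
 &=\frac{2e^{-\beta\tau}}{\beta^2}
   \Big(T+1+\frac{\pi^2}{8T}+O(T^{-2})\Big).\label{eq:pmean}
\end{align}

\textit{Step 3.} For $X>6$, choose $\chi\in C_c^\infty(4,X+1)$ with
$0\le\chi\le1$ and $\chi=1$ on $[5,X]$, and with $\chi',\chi''$ bounded
independently of $X$. Then
$\Delta(\chi p)\ge2\chi'\partial_\tau p+\chi''p$. By \eqref{eq:green},
\eqref{eq:I} and \eqref{eq:p},
\[
 \int\chi p\,\rmd(\Delta w)\ge-C_4-C_4Xe^{-\eta X}.
\]
Insert \eqref{eq:w} and let $X\to\infty$. Note that
$p(\log y_n)=y_n^{-\beta}\log y_n$ when $\log y_n>3$. The points with
$\log y_n<5$, the term $Ce^{\gamma\tau}$, and the error in
\eqref{eq:pmean} each contribute $O(1)$. After division by $2\pi$ we
obtain
\begin{align*}
 \sum_n\frac{\log y_n}{y_n^{\beta}}
 &\le\frac1{\beta^2}\int_4^\infty e^{-\eta\tau}
      \Big(\beta\tau+1+\frac{\pi^2}{8\beta\tau}\Big)\rmd\tau+O(1)\\
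 &=\frac1{\beta\eta^2}+\frac1{\beta^2\eta}
   +\frac{\pi^2}{8\beta^3}\log\frac1\eta+O(1).
\end{align*}
The first two terms add up to $\eta^{-2}+O(1)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) A finite subset of $\bbC^d$ lies in the zero set of a nonzero
polynomial, so we may assume that $\Lambda$ is infinite. Enumerate it in
order of nondecreasing modulus, and take $c=\pi^2/32$. For large $n$,
\[
 n\le n_\Lambda(|\lambda_n|)\le M(|\lambda_n|^2),
\]
and hence $|\lambda_n|\ge\sqrt{x_n}$. Choose $R$ with $r_n=\sqrt{x_n}$
for $n\ge n_0$. It is $\pi$-thin by Lemma~\ref{lem:critical}. The
assertion follows from \eqref{eq:translates} and
Theorem~\ref{thm:radii}.

(ii) The $n$th point has modulus at least $t_n=\sqrt{x_n}$, which gives
the bound on $n_\Lambda$. Suppose that the Berezin symbol of a bounded
operator $T$ vanishes on $\Lambda$, and consider the entire function
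\[
 f(s)=\Phi_T\big(e^{s/2},e^{\nu_2s/2},\dots,e^{\nu_{2d}s/2}\big).
\]
It vanishes at the points $\log x_n$. By Lemma~\ref{lem:berezin}, it
satisfies the growth condition of Lemma~\ref{lem:carleman} with
$\gamma=\max_j\nu_j$. On the other hand, \eqref{eq:sum} gives
\begin{align*}
 \sum_{n\ge n_0}\frac{\log x_n}{x_n^{1+\eta}}
 &=\int_{\log x_{n_0}}^\infty e^{-\eta\tau}
    \Big(\tau+\frac{4c}\tau-\frac{8c}{\tau^2}\Big)\rmd\tau+O(1)\\
 &=\frac1{\eta^2}+4c\log\frac1\eta+O(1).
\end{align*}
Since $4c>\pi^2/8$, Lemma~\ref{lem:carleman} forces $f\equiv0$.

By Kronecker's theorem, the points
$(e^{i\theta},e^{i\nu_2\theta},\dots,e^{i\nu_{2d}\theta})$,
$\theta\in\bbR$, are dense in the unit torus of $\bbC^{2d}$. So $\Phi_T$
vanishes on that torus, and all its Taylor coefficients are zero by
Cauchy's formula. Thus $T=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Part (i) and the necessity in part (ii) are immediate from
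Theorem~\ref{thm:threshold}. Suppose that $\nu<1/2$, or that $\nu=1/2$
and $a<1$. Since $t_n\sim\sqrt n$, the sequence in
Theorem~\ref{thm:threshold}(ii) satisfies condition (i) of
Theorem~\ref{thm:radii} for $r_n=an^\nu$. Condition (ii) of that theorem
gives the required sequence.
\end{proof}

\section{Separated sets in higher dimensions}\label{sec:separated}

To prove Theorem~\ref{thm:separated}, we repeat the construction of
Lemma~\ref{lem:blocks} with complex lines in place of rays. The input is
the following planar result.

\begin{proposition}[{\cite[Theorem~1.1]{DGLT}}]\label{prop:planar}
There is a separated set $S\subset\bbC$ such that any
$F,G\in F^2(\bbC)$ with $|F|=|G|$ on $S$ agree up to a unimodular
constant.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Let $S'=\frac12S$, and let $\mathcal K$ be the family of entire functions
on $\bbC$ bounded by $e^{\pi|z|^2/2}$. Suppose that $F,G\in\mathcal K$
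and that $|F|=|G|$ on $S'\cap\{|z|>\rho\}$. Let $Q\not\equiv0$ be a
polynomial that vanishes on $S\cap\{|z|\le2\rho\}$. The functions
$Q(z)F(z/2)$ and $Q(z)G(z/2)$ belong to $F^2(\bbC)$ and have equal moduli
on $S$. Hence $|F|=|G|$ on $\bbC$.

The family $\mathcal K$ is compact by Montel's theorem. For every
$\rho\ge1$ and $l\ge1$ there is therefore $\rho'>\rho$ such that, for
$F,G\in\mathcal K$,
\[
 |F|=|G|\ \text{ on }S'\cap\{\rho<|z|\le\rho'\}
 \quad\Longrightarrow\quad
 \max_{|z|\le l}\big||F(z)|-|G(z)|\big|\le\frac1l .
\]
Start with $\rho_1=1$. Let $\rho_l'$ be the number belonging to $\rho_l$
and $l$, and put $\rho_{l+1}=2\rho_l'$. Choose unit vectors
$e_l\in\bbC^d$ so that each member of a countable dense subset of the
sphere occurs infinitely often. Define
\[
 \Gamma_l=\{\zeta e_l:\ \zeta\in S',\ \rho_l<|\zeta|\le\rho_l'\},\qquad
 \Lambda=\Big\{(t,\omega):\ t-i\omega\in\bigcup_l\Gamma_l\Big\}.
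\]

Let $f,g\in L^2(\bbR^d)$ have equal Gabor magnitudes on $\Lambda$. We may
assume that their norms are at most one. By \eqref{eq:fock}, the
functions $\zeta\mapsto Bf(\zeta e_l)$ and $\zeta\mapsto Bg(\zeta e_l)$
lie in $\mathcal K$. It follows that $|Bf|=|Bg|$ on a dense union of
complex lines, and hence everywhere. So $\Phi_T\equiv0$ for
$T=\langle\cdot,f\rangle f-\langle\cdot,g\rangle g$, and $f$ and $g$
agree up to a unimodular constant by Lemma~\ref{lem:berezin}.

Points in different blocks $\Gamma_l$ are at distance at least one, and
each block is isometric to a subset of $S'$. Thus $\Lambda$ is separated,
with a constant independent of $d$. Finally, consider a ball of radius
$r\ge1$. If it meets only one block, it contains at most $Cr^2$ points,
because $S'$ is a separated planar set. If it contains
$z\in\Gamma_l$ and $z'\in\Gamma_{l'}$ with $l<l'$, then
$|z|\le|z'|-|z|\le2r$. In that case it lies in the ball of radius $4r$
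about the origin, which contains at most $n_{S'}(4r)\le Cr^2$ points.
\end{proof}

\end{document}
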